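# Certificates Beyond the Verifier Trade-off: Graph Coloring Needs $n\log n$ Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enumerating certificates shows that certificate length is at least the logarithm of the speed-up it provides. We show that this bound is not tight for graph coloring when the verifier must recover a solution. An optimal coloring of an $n$-vertex graph can be found in time $2^{O(n)}$. Yet no polynomial-time verifier recovers one from $o(n\log n)$ bits, even within a constant factor of the optimum, under the parameterized analogue of $\mathsf{NP}\not\subseteq\mathsf{coNP}/\mathrm{poly}$. This answers a question of Drucker, Nederlof and Santhanam, and the search version of a question of Paturi and Pudlák for a growing number of colors. The same hypothesis yields a strict verifier hierarchy and a linear certificate lower bound for CNF-SAT. The proofs extend to quantum certificates and do not use the Exponential Time Hypothesis.

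**Keywords:** Computational complexity, Certificate length, Hierarchy theorems, Witness compression, Graph coloring.

## 1. Introduction

Certificate length is a basic measure of how much help a computation receives. Kaptein [1] proposes to order verifiers by this resource. His Verifier Trade-off Theorem says that a problem requiring time $f(n)$ needs $\Omega(\log(f/g))$ certificate bits to be verified in time $g(n)$. He asks how tight this is, and applies it to obtain a linear bound for 3-SAT under the Exponential Time Hypothesis (ETH).

This approach cannot prove a bound larger than the logarithm of the running time. For graph coloring that logarithm is $O(n)$ [2], while the usual certificate lists $n$ colors in $n\lceil\log n\rceil$ bits. The refutation of ETH in 2026 (see [3]) has also removed the basis of the bound for 3-SAT.

We prove lower bounds of a different kind. They concern *constructive* verifiers, which turn a certificate into a solution. Some assumption is necessary, because empty certificates suffice if $\mathsf P=\mathsf{NP}$. Ours (Hypothesis 3.2) is that the absence of a $k$-clique cannot be certified by circuits of polynomial size with an exponent independent of $k$. Under this hypothesis, our main result is:

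> **Theorem 5.2.** For every constant $C\ge1$, no polynomial-time verifier recovers a proper coloring of every $n$-vertex graph $\Gamma$ with at most $C\chi(\Gamma)$ colors from certificates of $o(n\log n)$ bits.

Equivalently, no randomized polynomial-time algorithm finds such a coloring with probability $2^{-o(n\log n)}$. Blind guessing is optimal up to the constant in the exponent.

The proof rests on a trade-off for finding yes-instances hidden among no-instances (Theorem 4.2). We apply it in three ways:

- **A strict hierarchy.** For lengths from $\omega(\log n)$ to $n^{1-\delta}$, increasing the certificate length by any factor tending to infinity makes new search problems solvable. In particular, CNF-SAT needs certificates linear in the number of variables.
- **Natural problems.** We obtain the $n\log n$ bound for approximate coloring and for weighted feedback arc set.
- **A connection to $\mathsf{NP}$ vs. $\mathsf{coNP}$.** If optimal colorings can be recovered from $O(n)$ bits, then unsatisfiability of 3-CNF formulas with $M$ clauses has nondeterministic circuits of size $2^{O(\sqrt M)}$.

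Section 2 discusses earlier work and Section 3 fixes definitions. Section 4 proves the trade-off, Section 5 gives the applications, and Section 6 describes what remains open.

## 2. Related Work

Hierarchies of limited nondeterminism go back to Kintala and Fischer [4]. For languages, Beigel and Goldsmith [5] showed that collapses and separations at different levels can coexist relative to oracles. For search problems, we separate all levels in a wide range using one hypothesis.

Paturi and Pudlák [6] studied polynomial-time algorithms with exponentially small success probability. They asked whether these can match the best exponential-time algorithms for Hamiltonian path and $k$-colorability. Drucker [7] proved that finding satisfying assignments needs $n^{1-\varepsilon}$ bits unless $\mathsf{NP}\subseteq\mathsf{coNP}/\mathrm{poly}$. Drucker, Nederlof and Santhanam [8] extended this approach to parameterized problems. They asked whether linear certificates can be excluded for some problem that has quasilinear ones.

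Aggarwal [9] records both questions. He proposes a linear bound for 3-SAT and an $n\log n$ bound for Hamiltonian path as new hypotheses. To our knowledge, the best previous bounds for coloring were $n^{1-\varepsilon}$, from [7], and $\Omega(n)$, from the first of these hypotheses. Molter [10] uses $\mathsf{FPT}\ne\mathsf{W}[1]$ in place of ETH for running-time bounds. Our hypothesis is a nondeterministic, nonuniform form of that assumption.

Several of our tools have close precedents. Theorem 4.2 is a sharp threshold version of Drucker's direct product principle [7]. It is also related to results on enumerating answers to many instances [11], and uses minimax as in [12]. Packing many instances into one graph is familiar from kernel lower bounds [13]. Our gap graph is that of Chen, Feng, Laekhanukit and Liu [14], following Lin [15], with a scalar-consistency test as in [16].

The new step is to let $\Omega(n)$ hard searches share $n$ vertices so that each contributes $\Omega(\log n)$ bits. For approximate coloring, this also requires showing that the gap graph has essentially one large clique (Lemma 5.3).

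## 3. Preliminaries

### 3.1. Defining Constructive Verifiers

A search problem assigns a set of solutions to each instance. The parameter $n$ is the number of vertices for graph problems and the input length otherwise.

**Definition 3.1 (Constructive Verifier).** A *constructive verifier* with certificate length $b(n)$ is a polynomial-time algorithm $V(x,\rho,w)$, where $\rho$ is a public random string of polynomial length. For every instance $x$ that has a solution, we require
$$\Pr_\rho\big[\exists w\in\{0,1\}^{b(n)}:\ V(x,\rho,w)\text{ is a solution of }x\big]\ge\tfrac12 .$$

If $V$ ignores $\rho$ and solutions are efficiently checkable, then checking the output gives a verifier in the sense of [1]. Allowing $\rho$ only strengthens our lower bounds.

### 3.2. Additional Notation

Logarithms are binary unless written $\ln$, and $[R]=\{1,\dots,R\}$. A nondeterministic circuit accepts $x$ if some setting of its auxiliary inputs makes it output 1.

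For $k\ge2$, a *$(k,N)$-graph* is a $k$-partite graph with labeled parts $V_1,\dots,V_k$ of size $N$. It is encoded by $\ell=\binom k2N^2$ bits. Let $\mathrm{NS}_k(N)$ be the minimum size of a nondeterministic circuit accepting exactly the $(k,N)$-graphs **without** a $k$-clique.

### 3.3. The Hardness Hypothesis

**Hypothesis 3.2.** For every $c$ there is a $k$ such that $\mathrm{NS}_k(N)>N^c$ for infinitely many $N$.

This stands to $\mathsf{FPT}\ne\mathsf W[1]$ as $\mathsf{NP}\not\subseteq\mathsf{coNP}/\mathrm{poly}$ stands to $\mathsf P\ne\mathsf{NP}$. The exponent may grow arbitrarily slowly with $k$, so an $N^{o(k)}$-time algorithm does not by itself contradict it.

### 3.4. Fundamental Relationships

The first lemma is standard [6, 8, 9].

**Lemma 3.3 (Certificates and Guessing).** A constructive verifier with $b$ bits gives a polynomial-time algorithm that finds a solution with probability at least $2^{-b-1}$. An algorithm with success probability at least $2^{-b}$, for an efficiently computable integer $b$, gives a constructive verifier with $b+1$ bits.

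**Proof.** For the first claim, guess $w$. For the second, let $\rho$ describe a pairwise independent map from $\{0,1\}^{b+1}$ to coin sequences, and run the algorithm on the image of $w$. The number of successful $w$ has mean at least 2 and variance at most its mean. By Chebyshev's inequality, it is zero with probability at most $1/2$. ∎

The second is a form of Valiant–Vazirani isolation [17].

**Lemma 3.4 (Isolation).** Fix $k$ and let $N$ be large. Suppose a nondeterministic circuit of size $S$ accepts all $(k,N)$-graphs without a $k$-clique and rejects all those with exactly one. Then $\mathrm{NS}_k(N)=O(SN^4)$.

**Proof.** For each part $V_i$, choose $a_i$ uniformly from $[\lceil\log N\rceil+1]$ and keep each vertex independently with probability $2^{-a_i}$. Remove all edges at the other vertices.

Suppose $H$ has a $k$-clique, and process the parts in order. Let $d\ge1$ vertices of $V_i$ lie in cliques that survived the earlier steps. For the value of $a_i$ with $2d\le2^{a_i}<4d$, exactly one of these vertices is kept with probability
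$$d\,2^{-a_i}(1-2^{-a_i})^{d-1}\ge1/8 .$$
Hence exactly one clique survives with probability at least $(8\lceil\log N\rceil+8)^{-k}\ge1/N$.

By a union bound over the $2^\ell$ graphs, some fixed list of $N(\ell+1)\le N^4$ deletion patterns contains a successful pattern for every such $H$. Accept a graph if the given circuit accepts all the resulting subgraphs. ∎

## 4. The Selection Trade-Off

Let $Y,Z\subseteq\{0,1\}^\ell$ be disjoint sets of yes-instances and no-instances. An $m\times R$ array $X$ of strings has *pattern* $\sigma\in[R]^m$ if $X_{j,\sigma_j}\in Y$ for every row $j$ and all other entries lie in $Z$.

A *report* is a vector $\tau\in([R]\cup\{*\})^m$. It *$t$-matches* $\sigma$ if it has at least $t$ entries other than $*$, and all such entries agree with $\sigma$.

**Definition 4.1 (Selector).** Let $s\ge mR\ell+b$. A *$(t,b,s)$-selector* is a finitely supported distribution over circuits $D(X,w)$ of size at most $s$ that output reports. For every $\sigma$ and every $X$ with pattern $\sigma$, we require
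$$\Pr_D\big[\exists w\in\{0,1\}^b:\ D(X,w)\ t\text{-matches }\sigma\big]\ge\tfrac14 .$$
Nothing is required on other arrays.

**Theorem 4.2 (Selection Trade-off Theorem).** If there is a $(t,b,s)$-selector with
$$b\le t\log R-3,$$
then a nondeterministic circuit of size $s^{O(1)}$ accepts every string of $Z$ and no string of $Y$. The exponent is an absolute constant.

**Proof.** We may assume that $Y$ and $Z$ are nonempty. Let $A(D,\sigma,X)$ be 1 if some $w$ makes $D(X,w)$ $t$-match $\sigma$, and 0 otherwise. A *test* is the function of one array entry obtained from $A$ by fixing $D$, $\sigma$ and all other entries. Every test has a nondeterministic circuit of size $s^{O(1)}$. Put $\eta=1/(8mR)$.

*Step 1: separating two distributions.* Let $\mu$ and $\nu$ be distributions on $Y$ and $Z$, respectively. Draw $D$ from the selector and $\sigma$ uniformly. Compare two ways of drawing the entries of $X$ independently:

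- Draw the entries $(j,\sigma_j)$ from $\mu$ and the others from $\nu$. Then $X$ has pattern $\sigma$, so $\mathbb EA\ge1/4$.
- Draw every entry from $\mu$. Then $\sigma$ is independent of $(D,X)$. Each of the at most $2^b$ reports $t$-matches $\sigma$ with probability at most $R^{-t}$, so $\mathbb EA\le2^bR^{-t}\le1/8$.

Pass from the first experiment to the second by visiting the $mR$ cells in order and switching each to $\mu$. Some step lowers $\mathbb EA$ by at least $\eta$. By averaging, fix $D$, $\sigma$ and the other entries so that this decrease is preserved. The fixed $\sigma$ does not select the cell, since otherwise the decrease would be zero. We obtain a test $T$ with
$$\mathbb E_{z\sim\nu}T(z)-\mathbb E_{y\sim\mu}T(y)\ge\eta .$$

*Step 2: separating all inputs.* Consider the finite zero-sum game in which one player chooses a test $T$, the other chooses $(y,z)\in Y\times Z$, and the payoff is $T(z)-T(y)$. Against a mixed strategy of the second player, the payoff depends only on its two marginals. Step 1 and the minimax theorem therefore give a distribution over tests whose expected payoff is at least $\eta$ for every pair.

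Write $p(x)=\mathbb E_TT(x)$. There is then a number $\theta$ with $p\ge\theta+\eta/2$ on $Z$ and $p\le\theta-\eta/2$ on $Y$.

*Step 3: building the circuit.* Sample $u=\lceil8(\ell+1)/\eta^2\rceil$ tests independently. By Hoeffding's inequality, their average at a given $x$ differs from $p(x)$ by more than $\eta/4$ with probability at most $2e^{-(\ell+1)}<2^{-\ell}$. Fix a sample for which this happens at no $x$.

The circuit guesses a certificate for each sampled test and accepts if at least $\theta u$ of them succeed. Such guesses exist on $Z$ and do not exist on $Y$. ∎

**Remark 4.3.** The bound is sharp up to an additive constant, because $\lceil t\log R\rceil$ bits can name the yes-instances in the first $t$ rows. It can also be exponentially larger than the logarithm of the time needed to find the whole pattern.

The argument also covers quantum certificates, a direction raised in [1]. In the quantum versions of Definitions 3.1 and 4.1, the circuit is quantum and $w$ is a state of $b$ qubits. The success probability, maximized over $w$ and then averaged over the public randomness, must be at least $1/2$ and $1/4$, respectively.

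**Corollary 4.4 (Quantum Certificates).** For quantum selectors, Theorem 4.2 holds with a quantum Merlin–Arthur (QMA) circuit of error at most $2^{-\ell}$ in the conclusion.

**Proof.** Let $E$ be the positive semidefinite operator on the certificate register describing the event that the report $t$-matches $\sigma$. Set $A(D,\sigma,X)=\|E\|$, the maximum probability of that event. As in [18], $\|E\|\le\operatorname{tr}E$, which is $2^b$ times the probability of the event on the maximally mixed state. The second experiment thus still has $\mathbb EA\le2^bR^{-t}$. The hybrid, minimax and sampling arguments apply unchanged to tests with values in $[0,1]$.

Run the sampled tests $T_1,\dots,T_u$ on separate registers, and accept if at least $\theta u$ succeed. On $Z$, use a product of optimal states. On $Y$, test $i$ succeeds with probability at most $T_i(x)$ conditioned on any earlier outcomes, even if the registers are entangled. In both cases the Azuma–Hoeffding inequality bounds the error by $e^{-u\eta^2/8}\le2^{-\ell}$. ∎

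The reductions below use only classical preprocessing and postprocessing, and error $2^{-\ell}$ is small enough for the conjunction in Lemma 3.4. All the verifier lower bounds in Section 5 therefore hold for quantum certificates once nondeterministic circuits are replaced by QMA circuits, including in Hypothesis 3.2.

## 5. Applications and Further Examples

### 5.1. Certificate Size as a Computational Resource

We use a standard encoding of CNF formulas that permits padding.

**Theorem 5.1 (Strict Verifier Hierarchy).** Assume Hypothesis 3.2. Let $b(n)$ be efficiently computable, with $b(n)=\omega(\log n)$ and $b(n)\le n^{1-\delta}$ for some $\delta>0$. Finding a satisfying assignment of a CNF formula of length $n$ with at most $b(n)$ variables has a constructive verifier with $b(n)$ bits, and none with $o(b(n))$ bits.

**Proof.** The assignment itself gives the upper bound. Suppose a verifier uses $o(b(n))$ bits. Fix $k$, let $N$ be a large power of two, and put
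$$R=N,\qquad n=N^{\lceil4/\delta\rceil},\qquad m=\left\lfloor\frac{b(n)}{(k+1)\log N}\right\rfloor .$$
Let $Y$ and $Z$ be the $(k,N)$-graphs with and without a $k$-clique.

For each row $j$ of an array $X$, introduce $(k+1)\log N$ variables encoding a column $a$ and one vertex in each part. For each $a$ and each nonadjacent pair from different parts of $X_{j,a}$, add a clause forbidding that choice of column and pair. The formula has at most $b(n)$ variables and length $O(k\,b(n)N^3\log n)\le n$. Pad it to length $n$.

If $X$ has pattern $\sigma$, the formula is satisfiable and every satisfying assignment reveals $\sigma$. We obtain a selector with $t=m$, and
$$t\log R\ge\frac{b(n)}{2(k+1)}.$$
For large $N$, this exceeds the certificate length by at least 3. Theorem 4.2 gives $\mathrm{NS}_k(N)\le N^c$, where $c$ depends only on $\delta$ and the verifier. Adding isolated vertices extends the bound, with a slightly larger $c$, to all large $N$. Since $k$ was arbitrary, this contradicts Hypothesis 3.2. ∎

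Taking $b(n)=\lfloor n^{1-\delta}\rfloor$ rules out certificates sublinear in the number $v$ of variables, already for formulas of length $v^{1+\varepsilon}$.

### 5.2. Natural Problems

**Theorem 5.2 (Certificate Length of Coloring).** Assume Hypothesis 3.2. For every constant $C\ge1$, finding a proper coloring of an $n$-vertex graph $\Gamma$ with at most $C\chi(\Gamma)$ colors has no constructive verifier with $o(n\log n)$ bits.

We work in the complement graph, where a coloring is a partition into cliques. We will overlay many small graphs so that an economical partition must use large cliques from $\Omega(n)$ different ones. For this, a single yes-instance must not be able to cover many vertices cheaply.

**The gap graph.** Let $H$ be a $(k,N)$-graph and $q$ a prime. Let $\mathbb F$ be the smallest extension of $\mathbb F_q$ with at least $kN$ elements, so $|\mathbb F|\le qkN$. Identify the vertices of $H$ with distinct vectors $(1,a,a^2,a^3)\in\mathbb F^4$. By the Vandermonde determinant, any set of at most four of them is linearly independent.

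The graph $\widehat H$ has vertex set $U=\mathbb F_q^k\times\mathbb F^4$. Write $e_1,\dots,e_k$ for the unit vectors of $\mathbb F_q^k$. Vertices $(r,\pi)$ and $(r',\pi')$ are adjacent when $r\ne r'$ and all the following hold, with scalars in $\mathbb F_q$:

1. If $r'-r=\alpha e_i$, then $\pi'-\pi=\alpha v$ for some $v\in V_i$.
2. If $r'-r=\alpha e_i+\beta e_j$, with $i\ne j$ and $\alpha\beta\ne0$, then $\pi'-\pi=\alpha v+\beta v'$ for some edge $vv'$ of $H$ with $v\in V_i$ and $v'\in V_j$.
3. If $r'=\lambda r$, then $\pi'=\lambda\pi$, and likewise with the two vertices exchanged.

Put
$$K=q^k,\qquad h=\lceil2q^{1-1/k}\rceil,\qquad F=khq^{k-1}\le3kq^{-1/k}K .$$
A $k$-clique $(v_1,\dots,v_k)$ of $H$ gives a $K$-clique of $\widehat H$, namely
$$Q=\Big\{\big(r,\textstyle\sum_ir_iv_i\big):r\in\mathbb F_q^k\Big\}.$$

**Lemma 5.3 (One Large Clique).** If $H$ has no $k$-clique, every clique of $\widehat H$ has at most $F$ vertices. If $H$ has exactly one $k$-clique, every clique of $\widehat H$ has at most $F$ vertices outside $Q$.

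**Proof.** Take a clique of $\widehat H$ with more than $F$ vertices. It suffices to show that $H$ has a $k$-clique and that, if this $k$-clique is unique, our clique meets $Q$.

The clique has the form $\{(r,\pi(r)):r\in S\}$ with $|S|>F$. Whenever an axis-parallel line contains between 1 and $h-1$ points of $S$, delete those points. There are $kq^{k-1}$ such lines, and each is used at most once. A nonempty set $S$ therefore remains, and every axis-parallel line meeting it contains at least $h\ge2$ of its points.

Choose any $r\in S$ and, for each $i$, any point $r+\alpha_ie_i\in S$ with $\alpha_i\ne0$. Condition 1 gives
$$\pi(r+\alpha_ie_i)-\pi(r)=\alpha_iv_i\qquad\text{with }v_i\in V_i .$$
For $i\ne j$, condition 2 gives $\alpha_iv_i-\alpha_jv_j=\alpha_iv-\alpha_jv'$ for an edge $vv'$ between $V_i$ and $V_j$. Linear independence forces $v=v_i$ and $v'=v_j$. Thus $(v_1,\dots,v_k)$ is a clique of $H$.

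Suppose this clique is unique. Then the $v_i$ do not depend on our choices, so the error
$$\Delta(r)=\pi(r)-\sum_ir_iv_i$$
is equal at any two points of $S$ on an axis-parallel line. Start at a point of $S$ and choose coordinates $1,2,\dots,k$ afresh in turn, always staying in $S$. This reaches at least $h^k\ge2^kq^{k-1}$ distinct points, all with the same error.

There are fewer than $2q^{k-1}$ lines through the origin. Two of these points therefore satisfy $r'=\lambda r$ with $\lambda\ne1$. Condition 3 gives $\Delta(r)=\Delta(r')=\lambda\Delta(r)$. Hence $\Delta(r)=0$, and $(r,\pi(r))\in Q$. ∎

**Proof of Theorem 5.2.** Suppose there is a verifier with $b(n)=o(n\log n)$. Fix $k\ge2$. Choose the prime $q$ so large that
$$C(\ln K+5)\frac FK\le\frac12. \tag{1}$$
This is possible because $\ln K=k\ln q$ and $F/K\le3kq^{-1/k}$. For $n$ large in terms of $k$ and $q$, put
$$N=R=\lfloor n^{1/30}\rfloor,\qquad m=\lceil n\ln K/K\rceil\le n .$$
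Let $Y$ be the $(k,N)$-graphs with exactly one $k$-clique, and $Z$ those with none. We construct a selector for $m\times R$ arrays $X$.

*Step 1: overlaying the graphs.* For every cell $I\in[m]\times[R]$ and every $u\in U$, choose $\varphi_I(u)\in[n]$ independently and uniformly. These choices are part of the selector's randomness.

For $g\in\{1,2,3\}$, a *$g$-cycle* consists of distinct cells $I_1,\dots,I_g$ and pairs $u_i\ne u_i'$ in $U$ such that
$$\varphi_{I_i}(u_i')=\varphi_{I_{i+1}}(u_{i+1})\quad\text{for all }i,$$
with indices modulo $g$. Since $|U|=O(N^4)$, the expected number of $g$-cycles is at most
$$(mR|U|^2/n)^g=O(N^{27})=O(n^{0.9}).$$
Discard every cell on such a cycle. With probability $1-o(1)$, at most $n^{0.95}$ cells are discarded.

Let $G$ be the graph on $[n]$ formed by the union of the images $\varphi_I(\widehat{X_I})$ over the remaining cells. The remaining maps are injective because there are no 1-cycles. Two images share at most one vertex because there are no 2-cycles. No triangle takes its edges from three different cells because there are no 3-cycles.

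It follows that all three edges of any triangle come from one cell. Hence every clique of $G$ with at least two vertices is the image of a clique of $\widehat{X_I}$ for a unique remaining cell $I$.

*Step 2: an economical partition exists.* Suppose $X$ has pattern $\sigma$. Row $j$ supplies the clique $Q$ of its yes-instance. Call its image $B_j$, whether or not the cell was discarded. Together, the $B_j$ consist of $mK$ independent uniform points. The expected number of vertices they miss is
$$n(1-1/n)^{mK}\le n/K .$$
By Markov's inequality, they miss at most $4n/K$ vertices with probability at least $3/4$.

With probability at least $1/2$, both this bound and the bound on discarded cells hold. Cover $G$ by the $B_j$ from the remaining cells, and by singletons elsewhere. For large $n$, this shows that
$$\chi(\overline G)\le m+\frac{4n}K+Kn^{0.95}\le(\ln K+5)\frac nK. \tag{2}$$

*Step 3: every economical partition reveals many rows.* Run the verifier on $\overline G$. If its output is not a proper coloring, report only $*$. Otherwise, for each color class with more than $F$ vertices, find its cell $(j,a)$ and set $\tau_j=a$, breaking conflicts arbitrarily. All other entries are $*$. When $X$ has pattern $\sigma$, Lemma 5.3 shows that every reported entry is correct.

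Suppose (2) holds and the coloring uses at most $C\chi(\overline G)$ colors. Let $J$ be the set of reported rows. Every class has at most $F$ vertices outside $\bigcup_{j\in J}B_j$. This is immediate for classes of size at most $F$, and follows from Lemma 5.3 for the others. By (1) and (2),
$$n\le K|J|+F\cdot C\chi(\overline G)\le K|J|+\frac n2 .$$
Thus at least $t=\lceil n/(2K)\rceil$ rows are reported.

*Step 4: applying the trade-off.* The overlay satisfies (2) with probability at least $1/2$. For each overlay, the verifier has a successful certificate with probability at least $1/2$. We have therefore built a $(t,b(n),n^{c_0})$-selector, where, for large $n$, the exponent $c_0$ depends only on the verifier. Moreover,
$$t\log R\ge\frac{n\log n}{62K}\ge b(n)+3$$
for large $n$. Theorem 4.2 and Lemma 3.4 give $\mathrm{NS}_k(N)\le N^c$ for all large $N$, with $c$ independent of $k$. This contradicts Hypothesis 3.2. ∎

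The proof gives $b(n)\ge\varepsilon n\log n$ infinitely often, with $\varepsilon>0$ depending on $C$ and the verifier's running time. If Hypothesis 3.2 holds for all large $N$, the bound holds for all large $n$.

It also follows that the binary SAT encoding of coloring has asymptotically the fewest variables possible. No polynomial-time reduction can produce a satisfiable formula or circuit with $o(n\log n)$ variables whose satisfying assignments efficiently decode to near-optimal colorings.

Our second example is an ordering problem. *Weighted feedback arc set* asks for a linear order of $n$ elements minimizing a nonnegative integer combination of the indicators $[x<y]$. Dynamic programming over subsets solves it in $2^n$ times polynomial time.

**Corollary 5.4.** Under Hypothesis 3.2, weighted feedback arc set has no constructive verifier with $o(n\log n)$ bits, even for polynomially bounded weights.

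**Proof.** We reduce from optimal coloring of $\Gamma$, including $\kappa=\chi(\Gamma)$ in the certificate. Create elements $u^-,u^+$ for each vertex $u$, and markers $z_1,y_1,z_2,\dots,y_{\kappa-1},z_\kappa$. There are at most $4n$ elements. Use three polynomially separated weight scales, so that the following objectives are minimized in order of priority.

First, require the markers to appear in the listed order, and require $u^-<u^+$ for every $u$.

Second, for each $u$, charge
$$\sum_i\big([z_i<u^-]+[u^+<z_i]\big)+2\sum_i\big([u^-<y_i]+[y_i<u^+]\big).$$
Up to a constant, this is twice the number of $y$-markers between $u^-$ and $u^+$, minus the number of $z$-markers between them. It is minimal exactly when a single marker lies between them and that marker is some $z_i$. Give $u$ color $i$.

Third, charge $[u^-<v^+]+[v^-<u^+]$ for each edge $uv$. This is 2 if the colors agree and 1 otherwise.

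An optimal order thus yields a proper $\kappa$-coloring, and Theorem 5.2 applies. ∎

### 5.3. Complexity Class Separations

For optimal coloring, a superlinear bound also follows from a quantitative separation of $\mathsf{NP}$ and $\mathsf{coNP}$. The next theorem does not use Hypothesis 3.2.

**Theorem 5.5.** Let $0\le\gamma<1$. If optimal coloring has a constructive verifier with $O(n(\log n)^\gamma)$ bits, then unsatisfiability of 3-CNF formulas with $M$ clauses has nondeterministic circuits of size
$$2^{O(M^{1/(2-\gamma)})}.$$

The proof needs a packing whose overhead is linear in $k$.

**Lemma 5.6 (Exact Packing).** Let $p\ge11$ be prime and $2\le k\le p$. Choose a prime $q\in[p^2/8,p^2/4]$ and put $m=q^2$. From $m$ given $(k,p)$-graphs, one can construct in polynomial time a graph on $n\le\min(16km,p^5)$ vertices, with $n$ depending only on $k,p,q$. If every given graph has a $k$-clique, then any optimal coloring of this graph yields a $k$-clique in each, in polynomial time.

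**Proof.** Index the given graphs by $(\alpha,\beta)\in\mathbb F_q^2$, and identify each of their parts with $\mathbb F_p$. We describe the complement $G$ of the required graph.

For $i\in[k]$, create an independent set $P_i$ consisting of $q$ blocks $P_{i,y}$, where $y\in\mathbb F_q$. Each block is a copy of $\mathbb F_p^2$. Graph $(\alpha,\beta)$ uses the blocks $P_{i,\alpha i+\beta}$. Each block is used by $q$ graphs, all with different $\alpha$. Since $k\le q$, two blocks in different sets $P_i$ are used together by exactly one graph.

Assign distinct pairs $(s_\alpha,t_\alpha)\in\mathbb F_p^2$ to the values $\alpha$. Graph $(\alpha,\beta)$ gives the point $(x,z)$ in each of its blocks the label $z-s_\alpha x^2-t_\alpha x$. Join points in two of its blocks when their labels are adjacent in the corresponding parts of that graph.

For each graph, add an *anchor* adjacent to all points in its $k$ blocks. For each $i$, add $qp^2-m$ *fillers* adjacent exactly to $P_i$. Anchors and fillers form an independent set of size
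$$\kappa=m+k(qp^2-m).$$
The total number of vertices is at most $2kqp^2\le\min(16km,p^5)$.

Suppose a $k$-clique is chosen in every given graph. Within a block, each of its $q$ users needs a point with a prescribed label. The suitable points form a curve of $p$ points, and the curves of two users share at most two points. In any list of these curves, the $d$-th therefore adds at least $p-2(d-1)$ new points. Each of the first $(p+1)/2$ curves adds a point, and together they cover at least $(p+1)^2/4\ge q$ points. Hall's condition holds, so the users can receive distinct points.

Each anchor now forms a clique with its $k$ points. Pair the unused points with fillers. This partitions $G$ into $\kappa$ cliques, which is optimal.

Conversely, in any partition into $\kappa$ cliques, each clique contains exactly one anchor or filler. The $qp^2$ vertices of $P_i$ lie in different cliques. Only the $m$ anchor cliques and the $qp^2-m$ cliques of its own fillers are available to them. Every anchor clique therefore meets every $P_i$, and its labels form a $k$-clique of the corresponding graph. ∎

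**Proof of Theorem 5.5.** Suppose $b(n)\le Bn(\log n)^\gamma$ for large $n$. For large $M$, put
$$L=M^{1/(2-\gamma)},\qquad k=\lceil L^{1-\gamma}\rceil,\qquad N=3^{\lceil L\rceil}.$$
Repeating clauses and literals if necessary, split the formula into $k$ groups of $\lceil L\rceil$ three-literal clauses. A vertex of part $i$ chooses one literal from each clause in group $i$. Join vertices in different parts if their combined choices contain no complementary literals. This $(k,N)$-graph has a $k$-clique exactly when the formula is satisfiable. It suffices to prove $\mathrm{NS}_k(N)\le2^{O(L)}$.

Let $Y$ and $Z$ be the $(k,N)$-graphs with and without a $k$-clique. Put $R=2^{\lceil AL\rceil}$ for a constant $A\ge2$, and choose a prime $p\in[RN,2RN]$. Take $m$ from Lemma 5.6. Given an $m\times R$ array, form the disjoint union of each row and pad it to a $(k,p)$-graph. Lemma 5.6 and the verifier give a selector with $t=m$ and size $2^{O(L)}$.

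Since $k\le2L^{1-\gamma}$ and $\log n\le5\log p\le15AL$, its certificate length satisfies
$$b(n)\le16Bkm(15AL)^\gamma\le32B(15A)^\gamma mL .$$
As $\gamma<1$, we can choose $A$ with $32B(15A)^\gamma\le A/2$. Then $b(n)\le AmL/2\le m\log R-3$, and Theorem 4.2 completes the proof. ∎

The nondeterministic, nonuniform form of the Satisfiability Hypothesis [19] excludes circuits of size $2^{O(M^{1-\varepsilon})}$ for every $\varepsilon>0$. It therefore rules out certificates of $O(n(\log n)^\gamma)$ bits for every $\gamma<1$.

**Remark 5.7 (Fewer Colors).** Take a disjoint union of polynomially many graphs from Lemma 5.6, built from separate sets of rows. This multiplies $n$ and $m$ by the same factor and leaves the number of colors unchanged. Theorem 5.5 thus holds even for verifiers that work only on graphs with $\chi\le n^\delta$, for any fixed $\delta>0$.

## 6. Comments

Under Hypothesis 3.2, the certificate length of a natural search problem can exceed the logarithm of its running time by a factor of order $\log n$. For coloring, the additional cost comes from many small searches that share the same vertices and whose answers cannot be compressed together.

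The results have three limitations. First, they concern verifiers that produce a solution, and say nothing about certificates that merely prove one exists. Even for conjunctions of small 3-CNF formulas, lower bounds on such certificates are the subject of a conjecture of Włodarczyk [20]. Second, the number of colors grows with $n$, so we do not settle the question of Paturi and Pudlák for a fixed number of colors. Third, our constants depend on the exponent of the verifier's running time, whereas the hypotheses in [9] ask for absolute constants.

Theorem 5.1 uses clauses of logarithmic width. It remains open whether a comparable hypothesis restores the linear bound of [1] for 3-SAT itself.

## 7. Declaration of Generative AI

This paper was written by an AI system (Claude). Its proofs have not been refereed or formally verified.
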